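# On the limits of dual model-free variable selection criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

The canonical correlation trace can select variables from two groups at once because it has three properties. It does not increase under affine maps of either group, it is unchanged when inactive variables are deleted under the linearity conditions, and it is uniformly estimable. We determine how much any criterion with these properties can detect. At every law with a density and finite moments of all orders, such a criterion ignores all directions outside two subspaces defined through biconvex functions. Conversely, a single root-$n$ estimable criterion recovers exactly these subspaces, which can be strictly larger than those of canonical correlation analysis. The improvement is impossible for criteria that are polynomials in standardized moments. We also construct two marginally normal variables, each nearly a function of the other, that no criterion with the three properties distinguishes from an independent pair.

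*Keywords:* Biconvex order, Canonical correlation analysis, Dual marginal coordinate hypotheses, Linearity condition, Trace test

## 1. Introduction

This paper concerns the simultaneous selection of variables from two random vectors $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$. Building on the marginal coordinate hypotheses of Cook [5] and the trace tests of Yu et al. [17], Alothman et al. [1] score a pair of subvectors by the sum of their squared canonical correlations. Under linearity conditions, deleting inactive variables from either group leaves the score unchanged. However, canonical correlation analysis (CCA) misses dependence that leaves no mark on the covariance matrix. We ask how far the score can be improved while keeping the properties that make it useful.

Existing alternatives give up one of these properties. Sliced inverse regression (SIR) [8] and its recent extensions [10] detect nonlinear dependence under a linearity condition, but they reduce one group only. The information index used by Iaci et al. [7] for the dual central spaces reduces both groups, but it requires density estimation. General obstructions are also known. Strong invariance requirements conflict with continuity for measures that characterize independence [3, 11], and unrestricted conditional independence is untestable [14]. These results do not identify what a two-sided criterion can detect under linearity.

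We give an exact answer for the criteria that share three properties of the CCA trace, listed in Section 3. Theorem 1 shows that, at laws with a density and finite moments, none of them detects anything outside a pair of subspaces that we call the biconvex central spaces. Theorem 2 constructs one that detects these spaces exactly and is estimable at the root-$n$ rate. Theorem 3 shows that the polynomial criteria in the class are functions of the canonical correlations. Thus CCA is optimal among polynomial criteria and can be improved by others, up to a limit that is attained.

Several ideas come from earlier work. The use of convex losses under linearity is due to Li and Duan [9]. The duality between biconvex functions and martingales that move one component at a time goes back to Burkholder [4] and Aumann and Hart [2], and Pedregal [12] gave the corresponding duality for laminates. Our lower bound hides information in the fine position of a continuous variable, as in Shah and Peters [14]. One example is assembled from the four-point configuration of [2, 15].

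Section 2 recalls the CCA-based trace test, and Section 3 defines the class of criteria. The main results are in Section 4, followed by examples in Section 5 and a discussion in Section 6. The Appendix contains the proofs.

## 2. Review of the CCA-based trace test

Throughout, all random vectors have finite moments of every order. Write $\boldsymbol\Sigma_{\mathbf x}=\mathrm{var}(\mathbf x)$ and $\boldsymbol\Sigma_{\mathbf y}=\mathrm{var}(\mathbf y)$, and put
$$\mathbf z=\boldsymbol\Sigma_{\mathbf x}^{-1/2}(\mathbf x-\mathrm E\mathbf x),\qquad \mathbf w=\boldsymbol\Sigma_{\mathbf y}^{-1/2}(\mathbf y-\mathrm E\mathbf y).$$
Moore–Penrose inverses are used when necessary. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

For index sets $\mathcal F$ and $\mathcal G$, let $\mathbf x_{\mathcal F}$ and $\mathbf y_{\mathcal G}$ be the corresponding subvectors, with an empty subvector read as the constant $0$. The dual marginal coordinate hypothesis of [1] is
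$$\mathbf y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal F}\quad\text{and}\quad\mathbf y\perp\!\!\!\perp\mathbf x\mid\mathbf y_{\mathcal G}.\tag{1}$$
The accompanying linearity conditions are
$$\mathrm E(\mathbf x\mid\mathbf x_{\mathcal F})\text{ is affine in }\mathbf x_{\mathcal F},\qquad \mathrm E(\mathbf y\mid\mathbf y_{\mathcal G})\text{ is affine in }\mathbf y_{\mathcal G}.\tag{2}$$

Let $\mathbf M=\mathrm E(\mathbf z\mathbf w^\top)\mathrm E(\mathbf w\mathbf z^\top)$, and let $\mathbf M_{\mathcal F}^{\mathcal G}$ be the same matrix for $(\mathbf x_{\mathcal F},\mathbf y_{\mathcal G})$. Alothman et al. [1] show that
$$\delta_{\rm CCA}(\mathcal F,\mathcal G)=\mathrm{tr}(\mathbf M)-\mathrm{tr}(\mathbf M_{\mathcal F}^{\mathcal G})$$
vanishes under (1) and (2). Their joint backward algorithm deletes variables for as long as the sample version of this difference stays insignificant.

## 3. The principle of dual criteria

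Let $T$ be a real-valued function of the law of $(\mathbf x,\mathbf y)$, defined for all $p$ and $q$. We write its value as $T(\mathbf x,\mathbf y)$, or as $T(\mu)$ when the law is $\mu$.

A set of laws on a fixed $\mathbb R^p\times\mathbb R^q$ is a *bounded class* if its members have Lebesgue densities, each absolute moment is bounded over the set, and the eigenvalues of $\boldsymbol\Sigma_{\mathbf x}$ and $\boldsymbol\Sigma_{\mathbf y}$ are bounded away from zero.

**Definition 1.** We call $T$ a *dual criterion* if the following conditions hold.

- **(C1)** $T(\mathbf A\mathbf x+\mathbf a,\mathbf B\mathbf y+\mathbf b)\le T(\mathbf x,\mathbf y)$ for all conformable matrices $\mathbf A,\mathbf B$ and vectors $\mathbf a,\mathbf b$.
- **(C2)** $T(\mathbf x_{\mathcal F},\mathbf y_{\mathcal G})=T(\mathbf x,\mathbf y)$ whenever (1) and (2) hold.
- **(C3)** For each bounded class $\mathcal C$ there are estimators $\hat T_n$, based on $n$ iid observations, such that $\sup_{\mu\in\mathcal C}\mu^n\{|\hat T_n-T(\mu)|>\varepsilon\}\to0$ for every $\varepsilon>0$.

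Condition (C1) implies that $T$ is invariant under nonsingular affine maps of each group and that
$$\delta_T(\mathcal F,\mathcal G)=T(\mathbf x,\mathbf y)-T(\mathbf x_{\mathcal F},\mathbf y_{\mathcal G})$$
is nonnegative. Under (2), condition (C2) makes a positive difference evidence against (1). Condition (C3) allows any rate of convergence, and the estimators may depend on the class.

The trace $\mathrm{tr}(\mathbf M)$ is a dual criterion. Every dual criterion has minimum value $T(0,0)$, which it takes at all independent pairs.

## 4. Biconvex central spaces and the limit of dual selection

We define the limiting subspaces in Section 4.1. Sections 4.2 and 4.3 give the bound and its attainment, and Section 4.4 treats polynomial criteria.

### 4.1. The biconvex central spaces

A function $\varphi:\mathbb R^p\times\mathbb R^q\to\mathbb R$ is *biconvex* if it is convex in each of its two vector arguments separately. Such functions are locally Lipschitz [6, Theorem 2.31]. Write $(\mathbf u,\mathbf v)\preceq(\mathbf x,\mathbf y)$ if
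$$\mathrm E\varphi(\mathbf u,\mathbf v)\le\mathrm E\varphi(\mathbf x,\mathbf y)$$
for every biconvex $\varphi$ of polynomial growth. This is a relation between laws. For $p=q=1$ it corresponds to the componentwise convex order [13].

Two facts are used repeatedly. First, $(\mathbf u,\mathbf v)\preceq(\mathbf x,\mathbf y)$ implies $(\mathbf A\mathbf u,\mathbf B\mathbf v)\preceq(\mathbf A\mathbf x,\mathbf B\mathbf y)$. Second, Jensen's inequality gives
$$\mathrm E(\mathbf x\mid\mathbf u,\mathbf v)=\mathbf u\quad\Longrightarrow\quad(\mathbf u,\mathbf v)\preceq(\mathbf x,\mathbf v),\tag{3}$$
and likewise in the second component.

**Proposition 1.** *Suppose $\boldsymbol\Sigma_{\mathbf x}$ and $\boldsymbol\Sigma_{\mathbf y}$ are nonsingular. Among the pairs $(\mathbf P,\mathbf Q)$ of orthogonal projections with $(\mathbf P\mathbf z,\mathbf Q\mathbf w)\preceq(\mathbf z,\mathbf w)$, there is a smallest pair $(\mathbf P_*,\mathbf Q_*)$. The spaces*
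$$\mathcal S^*_{\mathbf x}=\boldsymbol\Sigma_{\mathbf x}^{-1/2}\,\mathrm{Span}(\mathbf P_*),\qquad\mathcal S^*_{\mathbf y}=\boldsymbol\Sigma_{\mathbf y}^{-1/2}\,\mathrm{Span}(\mathbf Q_*)$$
*have the following properties.*

*(i) They contain all canonical directions with nonzero canonical correlation.*

*(ii) Suppose $\mathbf y\perp\!\!\!\perp\mathbf x\mid\boldsymbol\beta^\top\mathbf x$ and $\mathbf y\perp\!\!\!\perp\mathbf x\mid\boldsymbol\eta^\top\mathbf y$, and suppose $\mathrm E(\mathbf x\mid\boldsymbol\beta^\top\mathbf x)$ and $\mathrm E(\mathbf y\mid\boldsymbol\eta^\top\mathbf y)$ are affine. Then*
$$\mathcal S^*_{\mathbf x}\subseteq\mathrm{Span}(\boldsymbol\beta)\quad\text{and}\quad\mathcal S^*_{\mathbf y}\subseteq\mathrm{Span}(\boldsymbol\eta).\tag{4}$$

We call $\mathcal S^*_{\mathbf x}$ and $\mathcal S^*_{\mathbf y}$ the *biconvex central spaces*. Under linearity they lie between the CCA spaces and the dual central spaces of [7]. Let $\mathcal A^*$ be the set of coordinates at which some vector of $\mathcal S^*_{\mathbf x}$ is nonzero, and define $\mathcal B^*$ from $\mathcal S^*_{\mathbf y}$ in the same way.

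### 4.2. A bound for all dual criteria

**Theorem 1.** *Let $T$ be a dual criterion, and suppose $(\mathbf x,\mathbf y)$ has a Lebesgue density.*

*(i) If $(\mathbf u,\mathbf v)\preceq(\mathbf x,\mathbf y)$, then $T(\mathbf x,\mathbf y)\le T(\mathbf u,\mathbf v)$.*

*(ii) If (4) holds, then $T(\boldsymbol\beta^\top\mathbf x,\boldsymbol\eta^\top\mathbf y)=T(\mathbf x,\mathbf y)$. In particular, $\delta_T(\mathcal F,\mathcal G)=0$ whenever $\mathcal A^*\subseteq\mathcal F$ and $\mathcal B^*\subseteq\mathcal G$.*

Equivalently, suppose a criterion satisfies (C1) and (C2) and detects something beyond the biconvex central spaces at even one law with a density. Then it has no uniformly consistent estimator on some bounded class.

The mechanism is as follows. Conditions (C1) and (C2) prevent $T$ from increasing when $\mathbf x$ receives mean-zero noise whose law depends on $\mathbf x$ only. Condition (C3) extends this to noise whose law also depends on $\mathbf y$. Such noise can be added to the two groups alternately, and these steps generate the order $\preceq$.

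### 4.3. A criterion that attains the bound

For biconvex losses $\varphi_1,\dots,\varphi_m$ of polynomial growth on $\mathbb R^r\times\mathbb R^s$ and constants $c_1,\dots,c_m$, define
$$T_{\varphi,c}(\mathbf x,\mathbf y)=\max_{\|\mathbf A\|\le1,\ \|\mathbf B\|\le1}\ \min_{j\le m}\ \{c_j-\mathrm E\varphi_j(\mathbf A\mathbf z,\mathbf B\mathbf w)\},\tag{5}$$
where $\mathbf A\in\mathbb R^{r\times p}$ and $\mathbf B\in\mathbb R^{s\times q}$. For example, the single loss $|\mathbf u|^2-2\mathbf u^\top\mathbf v$, with $c_1=0$ and $r=s\ge\min(p,q)$, gives $\mathrm{tr}(\mathbf M)$.

Consider the 1-Lipschitz biconvex functions on $\mathbb R^r\times\mathbb R^s$ that vanish at the origin. Fix a countable subset $\mathcal D_{r,s}$ that is dense for locally uniform convergence. List as $T_1,T_2,\dots$ all criteria (5), over all $r$, $s$ and $m$, with losses in $\mathcal D_{r,s}$ and rational constants. Set
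$$T^*=\sum_{k\ge1}\omega_kT_k,\qquad\omega_k=\frac{2^{-k}}{m\sqrt{r+s}+\max_j|c_j|},$$
where $m,r,s,c_j$ are the parameters of $T_k$. Let $\hat T^*$ be the value of $T^*$ at the empirical law.

**Theorem 2.** *The functional $T^*$ is a dual criterion. If $\boldsymbol\Sigma_{\mathbf x}$ and $\boldsymbol\Sigma_{\mathbf y}$ are nonsingular, the following statements hold.*

*(i) $T^*(\boldsymbol\beta^\top\mathbf x,\boldsymbol\eta^\top\mathbf y)=T^*(\mathbf x,\mathbf y)$ if and only if (4) holds.*

*(ii) $\mathrm E|\hat T^*-T^*(\mathbf x,\mathbf y)|\le C\sqrt{\kappa/n}$, where $\kappa=\mathrm E|\mathbf z|^4+\mathrm E|\mathbf w|^4$ and $C$ is an absolute constant.*

At laws with a density, therefore, whatever any dual criterion detects is detected by one fixed criterion that is estimable at the parametric rate. The joint backward algorithm of [1] can be adapted to $T^*$ as follows.

1. *Initial step.* Start with the full index sets and choose a threshold $\tau_n$.
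2. *Iteration step.* Among the pairs obtained by deleting one index from $\mathcal F$ or $\mathcal G$, find one with the smallest empirical value of $\delta_{T^*}$. If this value is at most $\tau_n$, adopt the pair and repeat. Otherwise, or if no index remains, stop.

**Corollary 1.** *Fix a law with nonsingular $\boldsymbol\Sigma_{\mathbf x}$ and $\boldsymbol\Sigma_{\mathbf y}$. If $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$, the algorithm returns $(\mathcal A^*,\mathcal B^*)$ with probability tending to one.*

### 4.4. Optimality of CCA among polynomial criteria

A natural attempt to improve $\mathrm{tr}(\mathbf M)$ is to put higher moments into the kernel matrix. The next result shows that this cannot succeed within the class of dual criteria.

**Theorem 3.** *Let $T$ be a dual criterion. Suppose that for each $p$ and $q$, on the laws with nonsingular $\boldsymbol\Sigma_{\mathbf x}$ and $\boldsymbol\Sigma_{\mathbf y}$, it is a polynomial in finitely many moments of $(\mathbf z,\mathbf w)$. Then on these laws $T$ is a function of the canonical correlations, and $\delta_{\rm CCA}(\mathcal F,\mathcal G)=0$ implies $\delta_T(\mathcal F,\mathcal G)=0$.*

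## 5. Examples

Section 5.1 shows that the biconvex central spaces can differ from both the CCA spaces and the dual central spaces. Section 5.2 treats weak signals.

### 5.1. A model with three different answers

Let $X$ and $\epsilon$ be independent standard normal variables, and let $a_0$ be the median of $|X|$. For $a>0$, define $\psi(a)$ by $\Pr\{|X|\le\psi(a)\}=\Pr(|X|>a)$. Put $g(0)=0$ and
$$g(t)=\mathrm{sgn}(t)\,\mathrm{sgn}(|t|-a_0)\,\psi(|t|),\qquad t\ne0.$$

**Proposition 2.** *Let $\sigma>0$.*

*(i) If $Y=g(X)+\sigma\epsilon$, then $Y$ is normal, $(0,0)\preceq(X,Y)$, and $T(X,Y)=T(0,0)$ for every dual criterion. Nevertheless, $\mathrm{var}\{\mathrm E(Y\mid X)\}/\mathrm{var}(Y)$ and $\mathrm{var}\{\mathrm E(X\mid Y)\}/\mathrm{var}(X)$ both tend to one as $\sigma\to0$.*

*(ii) If $Y=X^3-3X+\sigma\epsilon$, then $\mathrm{cov}(X,Y)=0$, but $(0,0)\not\preceq(X,Y)$.*

*(iii) Let $X_1,\dots,X_4,\epsilon_1,\dots,\epsilon_4$ be independent standard normal variables, and let*
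$$Y_1=X_1+\sigma\epsilon_1,\quad Y_2=X_2^3-3X_2+\sigma\epsilon_2,\quad Y_3=g(X_3)+\sigma\epsilon_3,\quad Y_4=\sigma\epsilon_4.$$
*Then $\mathcal A^*=\mathcal B^*=\{1,2\}$.*

In part (iii), conditions (2) hold for all index sets, and both active sets equal $\{1,2,3\}$. The CCA trace finds only $\{1\}$ in each group. The criterion $T^*$ finds $\{1,2\}$, and no dual criterion finds the third pair, however small the noise.

### 5.2. Weak signals and analytic criteria

**Proposition 3.** *Let $T$ be a dual criterion. Suppose the law $\mu$ of $(\mathbf x,\mathbf y)$ has a density, mean zero and $\mathrm{cov}(\mathbf x,\mathbf y)=\mathbf 0$, and suppose $\mathbf h(\mathbf x)=\mathrm E(\mathbf y\mid\mathbf x)$ is bounded. Then $T(\mathbf x,\mathbf y)=T(0,0)$ in each of the following cases.*

*(i) $q=1$ and $Y=h(\mathbf x)+\sigma\epsilon$, where $\epsilon$ is standard normal and independent of $\mathbf x$, and $\sigma\ge10\sup|h|$.*

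*(ii) The map $a\mapsto T\{(1-a)\mu_{\mathbf x}\otimes\mu_{\mathbf y}+a\mu\}$ is real analytic on $[0,1]$, where $\mu_{\mathbf x}$ and $\mu_{\mathbf y}$ are the marginal laws.*

By part (i), a bounded weak signal that CCA misses entirely is missed by every dual criterion, with a threshold that does not depend on $p$. Part (ii) covers any dual criterion that is the expectation of a kernel evaluated at finitely many independent copies of $(\mathbf z,\mathbf w)$. The marginals are fixed along the path, so such an expectation is a polynomial in $a$.

## 6. Concluding remarks

For laws with a density and finite moments, the biconvex central spaces are the exact limit of the criteria that satisfy (C1)–(C3). The CCA spaces are the exact limit of the polynomial ones.

The bound does not cover every selection procedure. For instance, two separate inverse regressions detect the dependence in Proposition 2(i) when the noise is small. That example shows the cost of asking one score to serve both groups.

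The criterion $T^*$ establishes attainability. We claim neither an efficient way to compute it nor a null distribution for it. Finding practical losses in (5) remains open, as does the limit when (C2) is required only under an additional constant variance condition.

## Appendix

For nonsingular $\boldsymbol\Sigma_{\mathbf x}$ and $\boldsymbol\Sigma_{\mathbf y}$, let $\mathcal K$ be the set of pairs of square matrices $(\mathbf A,\mathbf B)$ with $(\mathbf A\mathbf z,\mathbf B\mathbf w)\preceq(\mathbf z,\mathbf w)$.

**Lemma 1.** *The set $\mathcal K$ contains a pair of orthogonal projections $(\mathbf P_*,\mathbf Q_*)$ such that $\mathrm{Span}(\mathbf P_*)\subseteq\mathrm{Span}(\mathbf A^\top)$ and $\mathrm{Span}(\mathbf Q_*)\subseteq\mathrm{Span}(\mathbf B^\top)$ for all $(\mathbf A,\mathbf B)\in\mathcal K$.*

**Proof of Lemma 1.** The test functions $(\mathbf a^\top\mathbf u)^2$ and $(\mathbf b^\top\mathbf v)^2$ show that $\|\mathbf A\|,\|\mathbf B\|\le1$ on $\mathcal K$. The set is closed by dominated convergence. It is also closed under multiplication, because
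$$(\mathbf A\mathbf A'\mathbf z,\mathbf B\mathbf B'\mathbf w)\preceq(\mathbf A\mathbf z,\mathbf B\mathbf w)\preceq(\mathbf z,\mathbf w).$$
Since $\mathcal K$ contains the identity pair, we can choose a pair of orthogonal projections $(\mathbf P_*,\mathbf Q_*)\in\mathcal K$ with the smallest sum of ranks.

Take $(\mathbf A,\mathbf B)\in\mathcal K$. The closure of the positive powers of $(\mathbf A\mathbf P_*,\mathbf B\mathbf Q_*)$ is a compact semigroup in $\mathcal K$, so it contains an idempotent $(\mathbf P,\mathbf Q)$. An idempotent matrix of norm at most one is an orthogonal projection.

Suppose $\mathbf P\mathbf a=\mathbf a$. Since $\mathbf P$ is a limit of positive powers of the contraction $\mathbf A\mathbf P_*$,
$$|\mathbf a|=|\mathbf P\mathbf a|\le|\mathbf A\mathbf P_*\mathbf a|\le|\mathbf P_*\mathbf a|\le|\mathbf a|.$$
Hence $\mathbf P_*\mathbf a=\mathbf a$ and $|\mathbf A\mathbf a|=|\mathbf a|$. The latter gives $\mathbf A^\top\mathbf A\mathbf a=\mathbf a$. Thus $\mathrm{Span}(\mathbf P)\subseteq\mathrm{Span}(\mathbf P_*)\cap\mathrm{Span}(\mathbf A^\top)$, and similarly for $\mathbf Q$. Minimality forces $(\mathbf P,\mathbf Q)=(\mathbf P_*,\mathbf Q_*)$. □

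**Proof of Proposition 1.** Lemma 1 gives the smallest pair. The functions $\pm u_iv_j$ are biconvex, so $\mathrm E(\mathbf z\mathbf w^\top)=\mathbf P_*\mathrm E(\mathbf z\mathbf w^\top)\mathbf Q_*$. This proves (i).

For (ii), let $\mathbf P$ and $\mathbf Q$ be the orthogonal projections onto the spans of $\boldsymbol\Sigma_{\mathbf x}^{1/2}\boldsymbol\beta$ and $\boldsymbol\Sigma_{\mathbf y}^{1/2}\boldsymbol\eta$. The assumptions give $\mathrm E(\mathbf z\mid\mathbf P\mathbf z,\mathbf w)=\mathbf P\mathbf z$ and $\mathrm E(\mathbf w\mid\mathbf z,\mathbf Q\mathbf w)=\mathbf Q\mathbf w$. By (3),
$$(\mathbf P\mathbf z,\mathbf Q\mathbf w)\preceq(\mathbf P\mathbf z,\mathbf w)\preceq(\mathbf z,\mathbf w),$$
and (4) follows. □

Theorem 1 rests on two further lemmas. Let $\Delta_{\mathbf t}$ be the point mass at $\mathbf t\in\mathbb R^p\times\mathbb R^q$. A *split* of a finitely supported law replaces a portion $a\Delta_{\mathbf t}$ of one atom by $a\{\lambda\Delta_{\mathbf t'}+(1-\lambda)\Delta_{\mathbf t''}\}$. Here $\lambda\in[0,1]$, $\mathbf t=\lambda\mathbf t'+(1-\lambda)\mathbf t''$, and the points $\mathbf t',\mathbf t''$ agree in one of their two vector components.

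Let $\mathcal Z$ be the set of pairs $(\mu,\nu)$ of finitely supported laws such that $\nu$ arises from $\mu$ by finitely many splits. The next lemma is a version of the duality in [2, 4, 12], proved here in the form we need.

**Lemma 2.** *If $\mu\preceq\nu$, there are $(\mu_k,\nu_k)\in\mathcal Z$ with $\mu_k\to\mu$ and $\nu_k\to\nu$ weakly and with convergence of all absolute moments.*

**Proof of Lemma 2.** Consider the signed measures with finite absolute moments, with the topology induced by the continuous functions of polynomial growth. The set $\mathcal Z$ is convex because portions of atoms may be split.

Suppose $(\mu,\nu)$ is outside the closure of $\mathcal Z$. By the Hahn–Banach theorem, after absorbing a constant, there are continuous $f_1,f_2$ of polynomial growth such that
$$\int f_2\,d\nu-\int f_1\,d\mu<0\le\int f_2\,d\nu'-\int f_1\,d\mu'\qquad\text{for all }(\mu',\nu')\in\mathcal Z.$$
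Put $\varphi(\mathbf t)=\inf\{\int f_2\,d\nu':(\Delta_{\mathbf t},\nu')\in\mathcal Z\}$. Then $f_1\le\varphi\le f_2$. Splitting $\Delta_{\mathbf t}$ once and continuing nearly optimally from both new atoms shows that $\varphi$ is biconvex. But $\int\varphi\,d\nu<\int\varphi\,d\mu$, which contradicts $\mu\preceq\nu$.

So $(\mu,\nu)$ lies in the closure. A sequence can be extracted because the asserted convergence is determined by countably many test functions. □

**Lemma 3.** *Let $T$ satisfy (C3), let $\mathcal C$ be a bounded class, and let $\varepsilon>0$. There is an $n$ with the following property. Let $\mu,\nu\in\mathcal C$, and let $\mu_U,\nu_U\in\mathcal C$ depend measurably on a random element $U$. If the mixtures $\mathrm E\mu_U^n$ and $\mathrm E\nu_U^n$ are within total variation distance $0.1$ of $\mu^n$ and $\nu^n$ respectively, then for some value of $U$,*
$$|T(\mu_U)-T(\mu)|\le2\varepsilon\quad\text{and}\quad|T(\nu_U)-T(\nu)|\le2\varepsilon.$$
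*In particular, $T$ is continuous in total variation on $\mathcal C$.*

**Proof of Lemma 3.** Choose $n$ so that the error probability in (C3) is at most $0.1$ on $\mathcal C$. Each of
$$\mu_U^n\{|\hat T_n-T(\mu)|>\varepsilon\},\qquad\nu_U^n\{|\hat T_n-T(\nu)|>\varepsilon\}$$
has expectation at most $0.2$, so their sum is at most $0.4$ for some $U$.

For this $U$, the events $|\hat T_n-T(\mu)|\le\varepsilon$ and $|\hat T_n-T(\mu_U)|\le\varepsilon$ have $\mu_U^n$-probabilities at least $0.6$ and $0.9$. They intersect, which gives the first inequality. The second follows in the same way. Taking $\mu_U$ and $\nu_U$ nonrandom gives continuity. □

**Proof of Theorem 1.** *Step 1: noise that depends on one group.* Suppose $\mathbf e\perp\!\!\!\perp\mathbf y\mid\mathbf x$ and $\mathrm E(\mathbf e\mid\mathbf x)=\mathbf 0$. Regard $(\mathbf x,\mathbf e)$ as the first group. Conditions (C1) and (C2) give
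$$T(\mathbf x+\mathbf e,\mathbf y)\le T\{(\mathbf x,\mathbf e),\mathbf y\}=T(\mathbf x,\mathbf y).\tag{A.1}$$
The same holds with the groups interchanged. In particular, $T(\mu*\gamma)\le T(\mu)$ for every law $\mu$, where $\gamma=N(\mathbf 0,\sigma^2\mathbf I_{p+q})$ and $\sigma>0$.

*Step 2: one split.* We show that
$$T(\nu*\gamma)\le T(\mu*\gamma)\qquad\text{for }(\mu,\nu)\in\mathcal Z.\tag{A.2}$$
It is enough to treat one split, and by symmetry we may assume that it moves the first component.

There are then a finite-valued label $L$, points $(\mathbf a_l,\mathbf b_l)$ and finitely supported mean-zero laws $\rho_l$ with the following property. Let $\mathbf x=\mathbf a_L+\sigma\boldsymbol\xi$ and $\mathbf y=\mathbf b_L+\sigma\boldsymbol\zeta$, and let $\mathbf e$ have law $\rho_L$ given $L$, where $(\boldsymbol\xi,\boldsymbol\zeta)$ is standard normal and independent of $(L,\mathbf e)$. Then
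$$(\mathbf x,\mathbf y)\sim\mu*\gamma,\qquad(\mathbf x+\mathbf e,\mathbf y)\sim\nu*\gamma.$$

These variables can be generated in another order. First draw $\mathbf x$ from its marginal law. Next set $L=\ell(\mathbf x,V)$, where $V$ is an independent uniform variable and $\ell(\mathbf x,\cdot)$ is the conditional quantile function of $L$. Finally draw $\mathbf y$ and $\mathbf e$ independently, from laws that depend only on $L$.

Now partition $\mathbb R^p$ into cubes of side $\theta$, and let $c(\mathbf x)$ be the cube containing $\mathbf x$. Attach independent uniform variables $U=(U_c)$ to the cubes. For fixed $U$, repeat the construction with $L=\ell(\mathbf x,U_{c(\mathbf x)})$, and let $\mu_U$ and $\nu_U$ be the resulting laws of $(\mathbf x,\mathbf y)$ and $(\mathbf x+\mathbf e,\mathbf y)$. The label is now a function of $\mathbf x$, so (A.1) gives
$$T(\nu_U)\le T(\mu_U)\qquad\text{for every }U.$$

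The law $\pi$ of $\mathbf x$ has not changed. Hence
$$\mu_U\le\sum_l\pi\otimes N(\mathbf b_l,\sigma^2\mathbf I),\qquad\nu_U\le\sum_l(\pi*\rho_l)\otimes N(\mathbf b_l,\sigma^2\mathbf I).$$
These bounds give densities and uniformly bounded moments. Also, $\mathrm{var}(\mathbf x)$, $\mathrm{var}(\mathbf x+\mathbf e)$ and $\mathrm{var}(\mathbf y)$ are all at least $\sigma^2\mathbf I$. So $\mu*\gamma$, $\nu*\gamma$ and all the laws $\mu_U,\nu_U$ lie in one bounded class that does not depend on $\theta$.

Take $n$ from Lemma 3 for this class. Given $n$ sampled values of $\mathbf x$ in distinct cubes, their attached uniform variables are independent. Thus the total variation distances from $\mathrm E\mu_U^n$ to $(\mu*\gamma)^n$ and from $\mathrm E\nu_U^n$ to $(\nu*\gamma)^n$ are at most the probability that two sampled values share a cube. This probability is at most
$$\binom n2\theta^p(2\pi\sigma^2)^{-p/2},$$
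where $(2\pi\sigma^2)^{-p/2}$ is the maximum of the $N(\mathbf 0,\sigma^2\mathbf I_p)$ density. For small $\theta$, Lemma 3 yields $T(\nu*\gamma)\le T(\mu*\gamma)+4\varepsilon$. Since $\varepsilon$ is arbitrary, (A.2) follows.

*Step 3: limits.* Let $\mu\preceq\nu$, where $\nu$ has a density, and take $(\mu_k,\nu_k)$ from Lemma 2. By Scheffé's lemma, $\mu_k*\gamma\to\mu*\gamma$ and $\nu_k*\gamma\to\nu*\gamma$ in total variation. All these laws lie in a bounded class. Lemma 3, (A.2) and Step 1 therefore give
$$T(\nu*\gamma)\le T(\mu*\gamma)\le T(\mu).$$
As $\sigma\to0$, the laws $\nu*\gamma$ converge to $\nu$ in total variation, again within a bounded class. This proves (i).

Under (4), $\mathbf P_*\mathbf z$ and $\mathbf Q_*\mathbf w$ are affine functions of $\boldsymbol\beta^\top\mathbf x$ and $\boldsymbol\eta^\top\mathbf y$. By (i) and (C1),
$$T(\mathbf x,\mathbf y)=T(\mathbf z,\mathbf w)\le T(\mathbf P_*\mathbf z,\mathbf Q_*\mathbf w)\le T(\boldsymbol\beta^\top\mathbf x,\boldsymbol\eta^\top\mathbf y)\le T(\mathbf x,\mathbf y).$$
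This proves (ii). □

**Lemma 4.** *If $\int\varphi\,d\mu\le\int\varphi\,d\nu$ for all $\varphi\in\mathcal D_{p,q}$, then $\mu\preceq\nu$.*

**Proof of Lemma 4.** By density, dominated convergence and rescaling, the inequality holds for all Lipschitz biconvex functions. Let $\varphi$ be biconvex with polynomial growth. For $R\ge1$, put
$$K_R=1+\max_{|\mathbf t|\le3R}|\varphi(\mathbf t)|,\qquad\chi_R(\mathbf t)=K_R(|\mathbf t|/R-2).$$
The convex function $\chi_R$ is below $\varphi$ on $|\mathbf t|\le R$ and above $\varphi$ near the sphere $|\mathbf t|=3R$.

Define $\varphi_R=\max(\varphi,\chi_R)$ on $|\mathbf t|\le3R$ and $\varphi_R=\chi_R$ elsewhere. This function is Lipschitz. It is biconvex because biconvexity is a local property. It equals $\varphi$ on $|\mathbf t|\le R$, and $|\varphi_R|$ is bounded by a polynomial in $|\mathbf t|$ that does not depend on $R$. Let $R\to\infty$ and apply dominated convergence. □

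**Proof of Theorem 2.** Since $|T_k|\le\max_j|c_j|+\sqrt{r+s}$, the series converges. The vectors $\mathbf A\mathbf z$ in (5) are exactly the centered affine functions $\mathbf u$ of $\mathbf x$ with $\mathrm{var}(\mathbf u)\le\mathbf I_r$. The analogous statement holds for $\mathbf v=\mathbf B\mathbf w$. This gives (C1).

Assume (1) and (2). For such a pair $(\mathbf u,\mathbf v)$, put $\mathbf u'=\mathrm E(\mathbf u\mid\mathbf x_{\mathcal F})$ and $\mathbf v'=\mathrm E(\mathbf v\mid\mathbf y_{\mathcal G})$. These are centered affine functions of $\mathbf x_{\mathcal F}$ and $\mathbf y_{\mathcal G}$ with no larger covariance matrices. By (1) and (3),
$$(\mathbf u',\mathbf v')\preceq(\mathbf u',\mathbf v)\preceq(\mathbf u,\mathbf v).$$
No expected loss increases, and (C2) follows. Condition (C3) will follow from part (ii).

For (i), assume (4). Replacing $(\mathbf A,\mathbf B)$ by $(\mathbf A\mathbf P_*,\mathbf B\mathbf Q_*)$ in (5) increases no expected loss and produces affine functions of $\boldsymbol\beta^\top\mathbf x$ and $\boldsymbol\eta^\top\mathbf y$. So every $T_k$ is preserved.

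Conversely, suppose $T^*$ is preserved. By (C1) and the positivity of the weights, every $T_k$ is preserved. Enumerate $\mathcal D_{p,q}$ as $\varphi_1,\varphi_2,\dots$. For each $m$, choose rationals $c_1,\dots,c_m$ with
$$0\le c_j-\mathrm E\varphi_j(\mathbf z,\mathbf w)\le1/m.$$
The corresponding criterion (5) is nonnegative at $(\mathbf x,\mathbf y)$, and hence at $(\boldsymbol\beta^\top\mathbf x,\boldsymbol\eta^\top\mathbf y)$. So there are contractions $\mathbf A_m$ and $\mathbf B_m$, with row spaces inside $\mathrm{Span}(\boldsymbol\Sigma_{\mathbf x}^{1/2}\boldsymbol\beta)$ and $\mathrm{Span}(\boldsymbol\Sigma_{\mathbf y}^{1/2}\boldsymbol\eta)$, such that
$$\mathrm E\varphi_j(\mathbf A_m\mathbf z,\mathbf B_m\mathbf w)\le\mathrm E\varphi_j(\mathbf z,\mathbf w)+1/m,\qquad j\le m.$$
A subsequential limit satisfies the same row space restrictions and belongs to $\mathcal K$ by Lemma 4. Lemma 1 now gives (4).

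For (ii), affine invariance lets us take $(\mathbf z,\mathbf w)$ as the data. Let $\mathrm E_n$ denote the empirical mean, let $\hat{\boldsymbol\Sigma}$ be the empirical covariance matrix of $\mathbf z$, and let $\hat{\mathbf z}=\hat{\boldsymbol\Sigma}^{-1/2}(\mathbf z-\bar{\mathbf z})$. Summing over the positive eigenvalues $\lambda$ of $\hat{\boldsymbol\Sigma}$,
$$\mathrm E_n|\hat{\mathbf z}-\mathbf z|^2=\sum_\lambda(1-\sqrt\lambda)^2+|\bar{\mathbf z}|^2\le\|\hat{\boldsymbol\Sigma}-\mathbf I\|_F^2+|\bar{\mathbf z}|^2.$$
Because $\kappa\ge p^2+q^2$, it follows that
$$\mathrm E\,\mathrm E_n|\hat{\mathbf z}-\mathbf z|\le\sqrt{\kappa/n}+p/n+\sqrt{p/n}\le3\sqrt{\kappa/n}.$$
The same bound holds for $\mathbf w$. The losses are 1-Lipschitz, so the empirical value $\hat T_k$ satisfies
$$\mathrm E|\hat T_k-T_k|\le6\sqrt{\kappa/n}+\sum_{j\le m}\mathrm E\sup_{\mathbf A,\mathbf B}|(\mathrm E_n-\mathrm E)\varphi_j(\mathbf A\mathbf z,\mathbf B\mathbf w)|.\tag{A.3}$$

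The parameter $(\mathbf A,\mathbf B)$ ranges over the unit ball of the norm $\max(\|\mathbf A\|,\|\mathbf B\|)$ in dimension $d=rp+sq$. The variable $H=|(\mathbf z,\mathbf w)|$ is both an envelope and a Lipschitz constant with respect to this parameter. For $\varepsilon\le1$, each class in (A.3) is therefore covered by at most $(3/\varepsilon)^d$ brackets of $L_2$ size $2\varepsilon\|H\|_2$.

The bracketing inequality [16, Corollary 19.35] bounds the expected supremum by an absolute constant times
$$n^{-1/2}\int_0^{\|H\|_2}\{1+\log N_{[\,]}(t)\}^{1/2}\,dt,$$
where $N_{[\,]}(t)$ is the number of $L_2$ brackets of size $t$ needed. Here the bound is of order $\{d(p+q)/n\}^{1/2}$, which is at most $\{2(r+s)\kappa/n\}^{1/2}$. Thus
$$\mathrm E|\hat T_k-T_k|\le Cm\sqrt{r+s}\,\sqrt{\kappa/n}.$$
Multiplying by $\omega_k$ and summing proves (ii). □

**Proof of Corollary 1.** By Theorem 2(ii), each of the finitely many differences $\delta_{T^*}(\mathcal F,\mathcal G)$ is estimated with error $O_p(n^{-1/2})$. If an index set is empty, the reduced criterion equals $T^*(0,0)$ for both the true and the empirical law. By Theorem 2(i), with probability tending to one the empirical difference is at most $\tau_n$ exactly when $\mathcal A^*\subseteq\mathcal F$ and $\mathcal B^*\subseteq\mathcal G$. On this event the algorithm stops at $(\mathcal A^*,\mathcal B^*)$. □

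**Proof of Theorem 3.** Fix $p$ and $q$, and write $T=f(\mathbf m_2,\dots,\mathbf m_d)$. Here $\mathbf m_2=\mathrm E(\mathbf z\mathbf w^\top)$, and for $j\ge3$ the vector $\mathbf m_j$ lists the moments of total degree $j$. We show that if $d\ge3$, then $f$ does not depend on $\mathbf m_d$.

Let $\mathbf t=(\mathbf z,\mathbf w)$ be standardized and have a density. Let $\boldsymbol\xi$ have a law obtained from $\Delta_{\mathbf 0}$ by splits. For $a\ge0$ and large $R$, let $J$ be Bernoulli with mean $aR^{-d}$. Take these three variables independent, and put $\mathbf t_R=\mathbf t+RJ\boldsymbol\xi$. Then $\mathbf t_R$ has a density and $\mathbf t\preceq\mathbf t_R$.

As $R\to\infty$, the binomial expansion shows that the moments of $\mathbf t_R$ of degree below $d$ tend to those of $\mathbf t$. Its moments of degree $d$ tend to $\mathbf m_d+a\,\mathbf m_d(\boldsymbol\xi)$. Since $d\ge3$, standardizing $\mathbf t_R$ does not affect these limits. Theorem 1(i) and (C1) give
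$$T(0,0)\le f\{\mathbf m_2,\dots,\mathbf m_{d-1},\mathbf m_d+a\,\mathbf m_d(\boldsymbol\xi)\}\le T(\mathbf z,\mathbf w)\qquad\text{for all }a\ge0.$$
A polynomial bounded on a half-line is constant. So the derivative of $f$ in the direction $\mathbf m_d(\boldsymbol\xi)$ vanishes at the moments of every standardized law with a density.

These moment vectors fill a set with nonempty interior. To see this, perturb the uniform density on $[-\sqrt3,\sqrt3]^{p+q}$ by small polynomials of degree at most $d$. The Gram matrix of the monomials is nonsingular, so all moments up to degree $d$ can be prescribed locally. Hence the directional derivative vanishes identically.

The directions $\mathbf m_d(\boldsymbol\xi)$ span the whole space of degree $d$ moments. Otherwise some nonzero homogeneous polynomial $h$ of degree $d$ would have $\mathrm Eh(\boldsymbol\xi)=0$ for all such $\boldsymbol\xi$. Every point is an atom of one of these laws. Making one more split at that point shows that $h$ is affine in each group separately, which is impossible for $d\ge3$.

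By induction, $T$ depends only on $\mathrm E(\mathbf z\mathbf w^\top)$. By orthogonal invariance it depends only on the singular values of this matrix, which are the canonical correlations.

Finally, suppose $\delta_{\rm CCA}(\mathcal F,\mathcal G)=0$. Replacing $(\mathbf x,\mathbf y)$ by a normal vector with the same covariance matrix changes neither term of $\delta_T(\mathcal F,\mathcal G)$. If an index set is empty, the second term is $T(0,0)$ in both cases. Let $\mathbf P$ and $\mathbf Q$ be the orthogonal projections for which $\mathbf P\mathbf z$ and $\mathbf Q\mathbf w$ are affinely equivalent to $\mathbf x_{\mathcal F}$ and $\mathbf y_{\mathcal G}$. Then
$$0=\delta_{\rm CCA}(\mathcal F,\mathcal G)=\|\mathbf m_2\|_F^2-\|\mathbf P\mathbf m_2\mathbf Q\|_F^2,$$
so $\mathbf m_2=\mathbf P\mathbf m_2\mathbf Q$. The normal vector therefore satisfies (1) and (2), and (C2) gives $\delta_T(\mathcal F,\mathcal G)=0$. □

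**Proof of Proposition 2.** For (i), the map $\psi$ is an involution that preserves the law of $|X|$. Hence $g(X)$ is standard normal and $g\{g(X)\}=-X$ almost surely. The law of $(X,g(X))$ is a mixture of uniform laws on the sets
$$\{(a,b),\ (-b,a),\ (-a,-b),\ (b,-a)\},\qquad a>b=\psi(a)>0.$$
With $\lambda=2b/(a+b)$, every biconvex $\varphi$ satisfies
$$\begin{aligned}
\varphi(b,b)&\le\lambda\varphi(a,b)+(1-\lambda)\varphi(-b,b),\\
\varphi(-b,b)&\le\lambda\varphi(-b,a)+(1-\lambda)\varphi(-b,-b),\\
\varphi(-b,-b)&\le\lambda\varphi(-a,-b)+(1-\lambda)\varphi(b,-b),\\
\varphi(b,-b)&\le\lambda\varphi(b,-a)+(1-\lambda)\varphi(b,b).
\end{aligned}$$
Adding these inequalities shows that the average of $\varphi$ over the four-point set is at least its average over $(\pm b,\pm b)$. The latter is at least $\varphi(0,0)$. Thus $(0,0)\preceq(X,g(X))\preceq(X,Y)$, and Theorem 1 gives $T(X,Y)=T(0,0)$.

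The first variance ratio equals $1/(1+\sigma^2)$. For the second, let $k$ be bounded and continuous. Then
$$\limsup_{\sigma\to0}\mathrm E\,\mathrm{var}(X\mid Y)\le\mathrm E[X-k\{g(X)\}]^2=\mathrm E\{g(X)+k(X)\}^2.$$
The right side can be made arbitrarily small.

For (ii), $\mathrm E(XY)=\mathrm E(X^4-3X^2)=0$. Put $h(x)=x^3-3x$. For $s\ge4$, consider the biconvex function
$$\varphi(u,v)=(s-u)_+\{h(s)-v\}_+.$$
With $U=X-s$ and $V=Y-h(s)$, we have $\varphi(0,0)=\mathrm E(UV)$ and $\varphi(X,Y)=U_-V_-$. Hence
$$\varphi(0,0)-\mathrm E\varphi(X,Y)=\mathrm E(U_+V)-\mathrm E(U_-V_+).$$
Let $f_0$ be the standard normal density. As $s\to\infty$,
$$\mathrm E(U_+V)\ge3(s^2-1)\,\mathrm E(X-s)_+^2=\{6+o(1)\}f_0(s)/s.$$
For $r>0$ we have $h(s)-h(s-r)\ge r(3s^2/4-3)\ge rs^2/2$ and $f_0(s-r)\le f_0(s)e^{sr}$. The substitution $t=rs^2$ then gives
$$\mathrm E(U_-V_+)\le\frac{f_0(s)}{s^4}\int_0^\infty te^{t/s}\,\mathrm E(\sigma\epsilon-t/2)_+\,dt=O\{f_0(s)/s^4\}.$$
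So $\mathrm E\varphi(X,Y)<\varphi(0,0)$ for large $s$.

For (iii), the four pairs $(X_j,Y_j)$ are independent, and $(0,0)\preceq(X_j,Y_j)$ for $j=3,4$. Replace these two pairs by zero in turn, conditioning on the others. This shows that both biconvex central spaces lie in the span of the first two coordinate vectors. Both contain the first coordinate vector by Proposition 1(i).

Suppose either space were one-dimensional. Taking second coordinates in $(\mathbf P_*\mathbf z,\mathbf Q_*\mathbf w)\preceq(\mathbf z,\mathbf w)$ would show that one of $(0,0)$, $(X_2,0)$ and $(0,Y_2)$ precedes $(X_2,Y_2)$. Each case implies $(0,0)\preceq(X_2,Y_2)$, contrary to (ii). □

**Proof of Proposition 3.** We first give a sufficient condition for $\Delta_{\mathbf 0}\preceq\mu$. Suppose $\mu\ge\mu_{\mathbf x}\otimes\Lambda$ for a nonnegative measure $\Lambda$ on $\mathbb R^q$. Suppose also that a function $\mathbf k$ satisfies
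$$\int\mathbf y\,d\Lambda=\mathbf 0,\qquad\int\mathbf y\,\mathbf k(\mathbf y)^\top d\Lambda=\mathbf I_q,\qquad|\mathbf k(\mathbf y)^\top\mathbf h(\mathbf x)|\le1/2.$$
Let $\nu$ have density $1/2+\mathbf k(\mathbf y)^\top\mathbf h(\mathbf x)$ with respect to $\mu_{\mathbf x}\otimes\Lambda$. Then $0\le\nu\le\mu$.

Since $\mathrm E\mathbf x=\mathbf 0$ and $\mathrm E\{\mathbf x\mathbf h(\mathbf x)^\top\}=\mathbf 0$, the conditional mean of $\mathbf x$ given $\mathbf y$ is zero under $\nu$. Since $\int\mathbf y\{1/2+\mathbf k(\mathbf y)^\top\mathbf h(\mathbf x)\}\,d\Lambda=\mathbf h(\mathbf x)$, the conditional mean of $\mathbf y$ given $\mathbf x$ is zero under $\mu-\nu$. Both measures have zero first moments. Applying Jensen's inequality twice to each and adding gives $\int\varphi\,d\mu\ge\varphi(\mathbf 0)$ for every biconvex $\varphi$ of polynomial growth. Theorem 1 then gives $T(\mu)=T(0,0)$.

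For (i), the conditional density of $Y$ is at least $f_0(1.1)/\sigma>0.2/\sigma$ on $[-\sigma,\sigma]$. The condition holds when $\Lambda$ has density $0.2/\sigma$ on this interval and $k(y)=5\,\mathrm{sgn}(y)/\sigma$.

For (ii), apply the condition to $\mu_a=(1-a)\mu_{\mathbf x}\otimes\mu_{\mathbf y}+a\mu$, whose regression function is $a\mathbf h$. Take $\Lambda=\mu_{\mathbf y}/2$ and
$$\mathbf k(\mathbf y)=\mathbf G^{-1}\mathbf y\,\mathbf 1(|\mathbf y|\le R),\qquad\mathbf G=\int_{|\mathbf y|\le R}\mathbf y\mathbf y^\top d\Lambda,$$
with $R$ large enough that $\mathbf G$ is nonsingular. The condition holds for all small $a$. Thus $T(\mu_a)=T(0,0)$ on an interval, and by analyticity also at $a=1$. □
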